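# Lookahead Depth and Global Robustness of Value and Policy Iteration for the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value and policy iteration for the discrete-time linear quadratic regulator are known to be locally input-to-state stable (ISS) with respect to errors in the system matrices. This paper gives global results for stabilizable and detectable problems. Let $n$ be the state dimension and $p$ an integer bound on the ratio of optimal cost to stage cost. We show that $20np$ steps of value iteration make every positive semidefinite kernel stabilizing, however large the kernel and however weakly controllable the system. Policy iteration with this much lookahead is therefore well posed from every such kernel, along any sequence of estimates that share the bound $p$. It is globally ISS if the depth also exceeds $p\ln p$. For a positive definite state weight, this covers every error bound below the distance to unstabilizability. A depth of order $np$ is necessary in the worst case, even for arbitrarily small errors. Without lookahead, we prove ISS from every gain that stabilizes the first estimate, with an explicit margin of the order of the inverse square root of the initial cost.

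## I. Introduction

Value iteration (VI) and policy iteration (PI) underlie many methods of approximate dynamic programming, and the linear quadratic regulator (LQR) is the standard setting in which to study them. With an exact model, PI converges from every stabilizing gain [2]. A common variant, PI with lookahead, performs several VI steps before each policy improvement [3], [4].

In learning-based control the iterations are inexact. For errors in the policy evaluation, Pang and Jiang [5] prove local input-to-state stability (ISS), as well as robustness from any stabilizing gain with a margin that depends on that gain. Explicit constants appear in [6] and, locally, in [7]. Additive errors in the gain update and in VI are treated in [8] and [9]. The closest work is that of Song, Wu and Iannelli [1], who let the model change at every iteration. They prove ISS of VI and PI for initial kernels in an unspecified ball around the optimum and for sufficiently small errors. The follow-up [10] either uses this local result or imposes a condition on the evaluations along the run.

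The obstacle to a global result is that a kernel computed on one model may yield a gain that destabilizes the next model. Riccati iterates are known to be delicate in this respect [11]. Lookahead helps, but the depth bounds we know of depend on the size of the kernel [12], [13] or on controllability Gramians [14]. Neither quantity can be controlled uniformly near a plant that is only stabilizable.

We prove a depth bound that involves neither (Theorem 2). It gives our main result, global ISS of PI with sufficient lookahead for uniformly conditioned estimates (Theorem 4). The errors need not be small or slowly varying, and no stabilizing initial gain is needed. Theorem 5 shows that the order $np$ of the depth is optimal in the worst case. In particular, the PI theorem of [1] cannot in general be made global without lookahead. For the two unmodified algorithms of [1], Theorems 3 and 6 remove the ball and give explicit error margins.

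Section II sets up the problem. Section III treats exact models and Section IV treats estimates. Section V gives an example and Section VI concludes.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|x|_X^2=x^\top Xx$ for $X\succeq0$. For symmetric $D$ and $\Pi\succ0$, $\|D\|_\Pi$ is the least $s$ with $-s\Pi\preceq D\preceq s\Pi$. A state and an input are stacked as $z=(x,u)$.

## II. Preliminaries and Problem Setting

Consider the plant
$$x_{t+1}=Ax_t+Bu_t=\theta z_t,\qquad \theta=[A\ \ B],\quad x_t\in\mathbb R^n,$$
with stage cost $x^\top Qx+u^\top Ru$, where $Q\succeq0$ and $R\succ0$. Throughout, $(A,B)$ is stabilizable and $(A,Q)$ is detectable.

A *model* is a real matrix $\vartheta$ of the same size as $\theta$. For $P\succeq0$, define the Bellman operator by
$$|x|^2_{\mathcal T_\vartheta(P)}=\min_u\{x^\top Qx+u^\top Ru+|\vartheta z|_P^2\},$$
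and write the minimizer as $u=\mathcal K_\vartheta(P)x$. We call $P$ *stabilizing* if $\mathcal K_\theta(P)$ stabilizes $\theta$. The *kernel* of a gain that stabilizes $\vartheta$ is the matrix of its infinite-horizon cost on $\vartheta$. For a stabilizable and detectable model, $P^*_\vartheta$ denotes the optimal kernel. We put $P^*=P^*_\theta$ and $K^*=\mathcal K_\theta(P^*)$.

### A. Value and Policy Iteration with Estimates

Let $\hat\theta_i=[\hat A_i\ \ \hat B_i]$ be estimates, with errors $\varepsilon_i=\|\hat\theta_i-\theta\|$ and $\|\varepsilon\|_\infty=\sup_i\varepsilon_i$. Both algorithms start from $\hat P_0\succeq0$.

**Algorithm 1 (VI).** Set $\hat P_{i+1}=\mathcal T_{\hat\theta_i}(\hat P_i)$.

**Algorithm 2 (PI with depth $h\ge1$).** With $\vartheta=\hat\theta_{i+1}$:

- Improvement: $\hat K_{i+1}=\mathcal K_\vartheta(\mathcal T_\vartheta^{h-1}(\hat P_i))$.
- Evaluation: $\hat P_{i+1}$ is the kernel of $\hat K_{i+1}$ on $\vartheta$.

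Algorithm 2 is *well posed* if $\hat K_i$ stabilizes $\hat\theta_i$ for every $i\ge1$. The inexact PI of [1] is the case $h=1$, with $\hat P_0$ the kernel of an initial gain on $\hat\theta_0$. We recall the result of [1] for comparison only.

**Theorem 1 (Local robustness [1, Theorems 6 and 7]).** *Consider Algorithm 1, or Algorithm 2 with $h=1$. If $\hat P_0$ is close enough to $P^*$ and $\|\varepsilon\|_\infty$ is small enough, then the iterates are stabilizing, satisfy an exponential ISS bound with linear gain, and converge to $P^*$ when $\varepsilon_i\to0$.*

### B. Conditioning

To allow singular $Q$ we use a storage function, in the spirit of [12]. Given $W\succeq0$, put
$$S_\vartheta=\operatorname{diag}(Q+W,R)-\vartheta^\top W\vartheta .$$
Then, with the same minimizer as before,
$$|x|^2_{\mathcal T_\vartheta(P)+W}=\min_u\{|z|^2_{S_\vartheta}+|\vartheta z|^2_{P+W}\}.\tag{1}$$
Likewise, if $P$ is the kernel of a gain on $\vartheta$, then $|x_0|^2_{P+W}=\sum_t|z_t|^2_{S_\vartheta}$ along its closed loop.

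**Definition 1.** Let $p\ge1$ be an integer. A stabilizable and detectable model $\vartheta$ is *$p$-conditioned* if there are $W\succeq0$ and $q>0$ with
$$S_\vartheta\succeq qI,\qquad \Pi_\vartheta:=P^*_\vartheta+W\preceq pqI.$$

By (1), we then also have $\Pi_\vartheta\succeq qI$. If $Q,R\succeq I$, one can take $W=0$, $q=1$ and $p=\lceil\|P^*_\vartheta\|\rceil$.

**Lemma 1.** *Every stabilizable and detectable model is $p$-conditioned for some $p$.*

*Proof.* It suffices to treat $\theta$. Choose $J$ with $F=A+JQ$ Schur stable, and solve $Y-F^\top YF=2I$. Since $\theta z=Fx+(Bu-JQx)$, Young's inequality gives $c>0$ with
$$|\theta z|_Y^2\le|x|_Y^2-|x|^2+c(x^\top Qx+u^\top Ru).$$
Thus $W=Y/(2c)$ makes $S_\theta\succ0$. ∎

Fix $W,q,p$ for the plant, and write
$$S=S_\theta,\qquad \Pi=\Pi_\theta,\qquad \omega=\max\{1,(2\|\theta\|+1)\|W\|/q\}.$$
Dividing all weights and kernels by $q$ changes neither the gains nor distances in $\|\cdot\|_\Pi$. In proofs we therefore take $q=1$. Then $\omega\|\vartheta-\theta\|\le\delta\le1$ implies
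$$\|\vartheta-\theta\|\le\delta,\qquad \|S_\vartheta-S\|\le\delta,\qquad(1-\delta)S\preceq S_\vartheta\preceq(1+\delta)S .$$

## III. Convergence Analysis of VI and PI

### A. One-Step Estimates

The first lemma follows the method of relaxed dynamic programming [15]. We include a model error for use in Section IV.

**Lemma 2.** *Let $\omega\|\vartheta-\theta\|\le\delta\le1/(6p)$ and $\lambda=1-1/p+3\delta$.*

1. *For $P\succeq0$, $s\ge0$ and either choice of sign,*
$$\pm(P-P^*)\preceq s\Pi\quad\Longrightarrow\quad\pm(\mathcal T_\vartheta(P)-P^*)\preceq(\lambda s+4p\delta)\Pi .$$
2. *The kernel $P$ of any gain stabilizing $\vartheta$ satisfies $P-P^*\succeq-4p\delta\,\Pi$.*
3. *If $\delta\le1/(16p)$, then $\vartheta$ is $2p$-conditioned with the same $W$, and $-4p\delta\,\Pi\preceq P^*_\vartheta-P^*\preceq5p\delta\,\Pi$.*

*Proof.* By (1), $|x|_\Pi^2\le|z|_S^2+|\theta z|_\Pi^2$, with equality for $u=K^*x$. If $|y|_\Pi\le|x|_\Pi$ and $|w|\le\delta|z|$, then $|y+w|_\Pi^2\le|y|_\Pi^2+3p\delta|z|_S^2$. Hence
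$$|x|_\Pi^2-|\vartheta z|_\Pi^2\le(1+3p\delta)|z|_S^2\quad\text{for all }z,\tag{2}$$
$$|x|_\Pi^2-|\vartheta z|_\Pi^2\ge(1-3p\delta)|z|_S^2\quad\text{for }u=K^*x.\tag{3}$$
For (2), take $y=\vartheta z$, unless the left side is already negative. For (3), take $y=\theta z$.

1) For the plus sign, insert $u=K^*x$ in (1). By (3), the minimum is at most
$$(1+s)|x|_\Pi^2+4p\delta|z|_S^2-s(1-3p\delta)|z|_S^2.$$
Now use $|x|_\Pi^2/p\le|z|_S^2\le|x|_\Pi^2$.

For the minus sign, we may assume $s\le1$, since $P+W\succeq0$. Put $s'=\max\{s,4p\delta\}\le1$. By (2), the minimum is at least $(1-s')|x|_\Pi^2+(s'-4p\delta)|x|^2$. The claim follows from $s'-(s'-4p\delta)/p\le\lambda s+4p\delta$.

2) Summing (2) along the closed loop gives $P+W\succeq\frac{1-\delta}{1+3p\delta}\Pi\succeq(1-4p\delta)\Pi$.

3) By (3), $K^*$ stabilizes $\vartheta$. Evaluating $S_\vartheta\succ0$ at $(x,0)$, for an unobservable eigenvector $x$, shows that $\vartheta$ is detectable. Summing (3) gives $\Pi_\vartheta\preceq\frac{1+\delta}{1-3p\delta}\Pi\preceq(1+5p\delta)\Pi$, and item 2 gives the lower bound. Definition 1 holds with $2p$ and $q=1-\delta$. ∎

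### B. A Stabilizing Depth Independent of the Kernel

If $P$ is large in a weakly controllable direction, then $\mathcal T_\theta^{h-1}(P)$ is still far from $P^*$, and its gain can be far from $K^*$. We will show that the *loop gain* of this deviation is nevertheless small.

The tool is an inequality for linear recurrences that does not depend on the state coordinates. It is related to the power bounds of Pták and Young [16]. The averaging over step sizes in its proof is borrowed from sparse Fourier interpolation [17].

**Lemma 3.** *Let $\Phi\in\mathbb R^{n\times n}$ have spectral radius at most $\sqrt{1-1/p}$. Let $f_j=C\Phi^jy$ for any matrix $C$ and any $y\in\mathbb C^n$. For $N\ge18np$, put $\Sigma^2=\sum_{j=0}^{N-1}|f_j|^2$. Then*
$$|f_{N-1}|\le\frac{\Sigma}{10\sqrt p},\qquad\sum_{j\ge N}|f_j|\le\sqrt p\,\Sigma .$$

*Proof.* For an integer $d\ge3p$, the eigenvalues $\nu_1,\dots,\nu_n$ of $\Phi^d$ have modulus at most $e^{-3/2}<1/4$. For $t\ge n$, Newton's interpolation formula gives the remainder of $\zeta^t$ modulo the characteristic polynomial of $\Phi^d$ as
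$$\sum_{k=0}^{n-1}\phi_k\prod_{l=1}^k(\zeta-\nu_l).$$
Here $\phi_k$ is the sum of the $\binom tk$ monomials of degree $t-k$ in $\nu_1,\dots,\nu_{k+1}$. The absolute values of the coefficients of this remainder sum to at most
$$\sum_{k<n}\binom tk4^{k-t}(5/4)^k\le2^{-t}5^{n-1}.$$
By the Cayley–Hamilton theorem, for every $s\ge0$,
$$|f_{s+td}|\le2^{-t}5^{n-1}\Big(\sum_{k=0}^{n-1}|f_{s+kd}|^2\Big)^{1/2}.\tag{4}$$

For the first claim, take $t=3n$ and $s=N-1-3nd$, for each $d=3p,\dots,6p-1$. For fixed $k$, the indices $s+kd$ are distinct and lie in $[0,N)$. Squaring (4) and summing over $d$ gives
$$3p|f_{N-1}|^2\le n\,64^{-n}25^{n-1}\Sigma^2\le\Sigma^2/64.$$

For the second claim, take $d=3p$ and sum (4) over $0\le s<d$ and $t\ge6n$. By the Cauchy–Schwarz inequality, the tail is at most $2^{1-6n}5^{n-1}\sqrt{3p}\,\Sigma\le\sqrt p\,\Sigma$. ∎

**Theorem 2 (Uniform stabilizing depth).** *Let $\theta$ be $p$-conditioned and $h\ge20np$. For every $P\succeq0$:*

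1. *the gain $K=\mathcal K_\theta(\mathcal T_\theta^{h-1}(P))$ stabilizes $\theta$;*
2. *with $r=\|P-P^*\|_\Pi$, its kernel $P_K$ satisfies*
$$\|P_K-P^*\|_\Pi\le e^{-h/p}\min\{r,r^2\}.$$

*Proof.* **Step 1: reduction.** Put $N=h-p\ge18np$, $D=\mathcal T_\theta^p(P)-P^*$ and $\mu=\|D\|_\Pi$. Since $P-P^*\succeq-\Pi$, Lemma 2 with $\delta=0$ gives
$$D\succeq-\tfrac12\Pi,\qquad\mu\le(1-1/p)^pr.\tag{5}$$
The gain $K$ generates the first input of the $N$-step problem with terminal kernel $P^*+D$.

Let $H=R+B^\top P^*B$, $\Phi=A+BK^*$ and $G=BH^{-1/2}$. Substitute $u=K^*x+H^{-1/2}v$. Then $x^+=\Phi x+Gv$, and completing the square gives
$$|z|_S^2+|x^+|_\Pi^2=|x|_\Pi^2+|v|^2.\tag{6}$$
Taking $v=0$ shows $|\Phi x|_\Pi^2\le(1-1/p)|x|_\Pi^2$. Thus Lemma 3 applies to $\Phi^\top$.

Put $\mathcal C=[\Phi^{N-1}G\ \cdots\ G]$ and $\mathbf v=(v_0,\dots,v_{N-1})$. Summing (6) from $x_0=0$ gives $|\mathcal C\mathbf v|_\Pi\le|\mathbf v|$. Hence $\mathcal C^\top D\mathcal C\succeq-\frac12I$.

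**Step 2: the finite-horizon minimizer.** By (6), the $N$-step problem minimizes
$$|\mathbf v|^2+(y+\mathcal C\mathbf v)^\top D(y+\mathcal C\mathbf v)$$
with $y=\Phi^Nx_0$. For any $y$, the minimizer is $\mathbf v=-Ly$, where
$$L=(I+\mathcal C^\top D\mathcal C)^{-1}\mathcal C^\top D.$$
Let $L_0$ be the first block row of $L$. We claim that
$$\|L\mathcal C\|\le1,\qquad|Ly|^2\le9\min\{\mu,\mu^2\}|y|_\Pi^2,\qquad|L_0y|\le\frac{|Ly|}{10\sqrt p}.\tag{7}$$

The first bound holds because $L\mathcal C$ is symmetric, with eigenvalues $a/(1+a)$ where $a\ge-\frac12$.

For the second, the formula for $L$ gives $|Ly|\le2\mu|y|_\Pi$, which suffices if $\mu\le1$. If $\mu\ge1$, compare the minimizer with the zero input and use (5):
$$|\mathbf v|^2-\tfrac12(|y|_\Pi+|\mathbf v|)^2\le\mu|y|_\Pi^2.$$
Thus $(|\mathbf v|-|y|_\Pi)^2\le(2\mu+2)|y|_\Pi^2$, and so $|\mathbf v|\le3\sqrt\mu\,|y|_\Pi$.

For the third, $Ly=\mathcal C^\top\eta$ with $\eta=D(y-\mathcal CLy)$. The blocks of $Ly$ are therefore $f_{N-1},\dots,f_0$, where $f_j=G^\top(\Phi^\top)^j\eta$. Apply the first inequality of Lemma 3.

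**Step 3: stability.** The gain $K$ is the feedback $v=-L_0\Phi^Nx$. Its loop transfer function is
$$\Psi(\zeta)=L_0\Phi^N(\zeta I-\Phi)^{-1}G=\sum_{j\ge N}L_0\Phi^jG\,\zeta^{N-j-1}.$$
For a complex unit vector $\xi$, apply Lemma 3 to $f_j=G^\top(\Phi^\top)^jL_0^\top\xi$. By (7), $\Sigma\le\|L_0\mathcal C\|\le1/(10\sqrt p)$. The second inequality of the lemma gives $\|\Psi(\zeta)\|\le1/10$ for $|\zeta|\ge1$. On this set,
$$\det(\zeta I-A-BK)=\det(\zeta I-\Phi)\det(I+\Psi(\zeta))\ne0.$$
This proves item 1.

**Step 4: cost.** Along the closed loop, $v_j=-L_0\Phi^{N+j}x_0-(\Psi v)_j$, where $\Psi$ acts by convolution. Parseval's identity and (7) give
$$0.81\sum_j|v_j|^2\le\sum_j|L_0\Phi^{N+j}x_0|^2\le0.09\min\{\mu,\mu^2\}(1-1/p)^N|x_0|_\Pi^2.$$
By (6), $\sum_j|v_j|^2=x_0^\top(P_K-P^*)x_0$. Item 2 now follows from (5). ∎

**Remark 1.** With an exact model, every VI iterate from index $20np-1$ onward is stabilizing, whatever $P_0\succeq0$ is. Moreover, Algorithm 2 with $h\ge20np$ converges globally and quadratically.

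## IV. Robustness Analysis of VI and PI

In this section, $\delta=\omega\|\varepsilon\|_\infty$ and $r_i=\|\hat P_i-P^*\|_\Pi$.

### A. Robustness of Inexact VI

VI solves no Lyapunov equation, so the one-step estimates suffice.

**Theorem 3 (Global robustness of VI).** *If $\delta\le1/(6p)$, then for every $\hat P_0\succeq0$ Algorithm 1 satisfies:*

1. *$r_i\le(1-\frac1{2p})^ir_0+8p^2\delta$ for all $i$;*
2. *$\hat P_i$ is stabilizing whenever $r_i<1/(2p)$;*
3. *if $\varepsilon_i\to0$, then $\hat P_i\to P^*$.*

*Proof.* Lemma 2 gives $r_{i+1}\le(1-\frac1{2p})r_i+4p\omega\varepsilon_i$, which proves items 1 and 3. If $r_i<1/(2p)$, the lemma with zero error gives $\mathcal T_\theta(\hat P_i)-\hat P_i\preceq2r_i\Pi\prec I$. By (1), $\hat P_i+W\succ0$ is then a strict Lyapunov matrix for $A+B\mathcal K_\theta(\hat P_i)$. ∎

### B. Robustness of Inexact PI with Lookahead

Theorem 2 places no condition on the origin of $P$. The kernel may therefore come from an unrelated model.

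**Theorem 4 (Global robustness of PI).** *Suppose that every estimate is $p$-conditioned, each with its own $W$ and $q$, and let $h\ge20np$. Put $\alpha=pe^{-h/p}$. For every $\hat P_0\succeq0$:*

1. *Algorithm 2 is well posed;*
2. *if $\alpha<1$, then for all $i$*
$$\|\hat P_i-P^*\|\le\alpha^i\|\hat P_0-P^*\|+\frac{1+\alpha}{1-\alpha}\sup_j\|P^*_{\hat\theta_j}-P^*\|;$$
3. *if $\alpha<1$ and $\varepsilon_i\to0$, then $\hat P_i\to P^*$.*

*Proof.* Apply Theorem 2 to the model $\vartheta=\hat\theta_{i+1}$ and the kernel $\hat P_i$. Item 1 follows by induction. Since $\Pi_\vartheta$ has condition number at most $p$, we also obtain $\|\hat P_{i+1}-P^*_\vartheta\|\le\alpha\|\hat P_i-P^*_\vartheta\|$. Hence
$$\|\hat P_{i+1}-P^*\|\le\alpha\|\hat P_i-P^*\|+(1+\alpha)\|P^*_\vartheta-P^*\|.\tag{8}$$
This gives item 2. By Lemma 2, the last term tends to zero when $\varepsilon_i\to0$, which gives item 3. ∎

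For a constant estimate $\vartheta$, the iterates converge to $P^*_\vartheta$. The last term in item 2 is thus optimal up to the factor $(1+\alpha)/(1-\alpha)$.

**Corollary 1 (Exact range of errors).** *Let $Q\succ0$, and let $\rho^*$ be the distance from $\theta$ to the set of unstabilizable models. For every $\rho<\rho^*$ there are $h_0$ and $c$ with the following property. If $h\ge h_0$, $\|\varepsilon\|_\infty\le\rho$ and $\hat P_0\succeq0$, then Algorithm 2 is well posed and*
$$\|\hat P_i-P^*\|\le2^{-i}\|\hat P_0-P^*\|+c\|\varepsilon\|_\infty.$$
*For $\rho\ge\rho^*$, no depth guarantees well-posedness.*

*Proof.* By Lemmas 1 and 2, the stabilizable models form an open set on which $P^*_\vartheta$ is continuous. Hence $P^*_\vartheta$ is bounded on the closed ball of radius $\rho<\rho^*$ about $\theta$. With $W=0$, this gives a common $p$ for the ball. Boundedness and item 3 of Lemma 2 also give $\|P^*_\vartheta-P^*\|\le c'\|\vartheta-\theta\|$ there. Apply Theorem 4 with $\alpha\le1/2$. The closed ball of radius $\rho^*$ contains an unstabilizable model, which proves the last claim. ∎

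For small errors the condition $h>p\ln p$ is not needed, and all constants are explicit.

**Corollary 2 (Explicit margin).** *Let the plant be $p$-conditioned, $\delta\le1/(16p)$ and $h\ge40np$. Put $\alpha=2e^{-h/(2p)}$. For every $\hat P_0\succeq0$, Algorithm 2 is well posed and*
$$r_i\le\alpha^ir_0+6p\delta.$$
*Moreover, $\hat K_i$ stabilizes the plant whenever $i\ge1$ and $\alpha^ir_0\le1$.*

*Proof.* By Lemma 2, each estimate $\vartheta$ is $2p$-conditioned, with $\frac34\Pi\preceq\Pi_\vartheta\preceq\frac{21}{16}\Pi$ and $\|P^*_\vartheta-P^*\|_\Pi\le5p\delta$. Theorem 2 then gives well-posedness, and it gives (8) in the norm $\|\cdot\|_\Pi$ with the present $\alpha\le2e^{-20}$. The bound follows.

If $\alpha^ir_0\le1$, then $X=\hat P_i+W$ satisfies $0\prec X\preceq3pI$. For $z=(x,\hat K_ix)$,
$$|\theta z|_X^2\le|\hat\theta_iz|_X^2+9p\delta|z|^2\le|x|_X^2-(1-10p\delta)|z|^2.$$
So $X$ is a strict Lyapunov matrix on the plant. ∎

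### C. Necessity of the Depth

Below a depth of order $np$, there may be no positive error margin that is valid for all stabilizing initial gains.

**Theorem 5 (Lower bound).** *Let $n\ge3$, $p\ge2$ and $\gamma=\sqrt{1-1/p}$. Consider the $p$-conditioned single-input plant $A=\gamma I$, $B=0$, with $Q=I$ and $R=1$. Suppose that*
$$1\le h\le(n-2)(p-1)/4.$$
*For every $\rho>0$, there are a stabilizing gain, with kernel $\hat P_0$ on the plant, and an estimate with $\varepsilon_1\le\rho$, such that $\hat A_1+\hat B_1\hat K_1$ has a real eigenvalue larger than one.*

*Proof.* Define
$$g_j=\binom{j+n-2}{n-2}\gamma^j,\qquad f_j=\frac{j-2h}{h}\,g_j.$$
We have $g_j\ge g_{j-1}$ when $j\le(n-2)\gamma/(1-\gamma)$. Since $\gamma/(1-\gamma)\ge2(p-1)$, it follows that $1=g_0\le\dots\le g_{8h}$.

Put $g=g_{h-1}$. Then $f_{h-1}\le-g$ and $\sum_{j<h}f_j^2\le4hg^2$. Pairing the indices $2h\pm l$ shows $\sum_{j=h}^{3h}f_j\ge0$. Also $f_j\ge g$ for $3h<j\le8h$, and all later terms are positive. Thus $\sum_{j\ge h}f_j\ge5hg$, and
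$$\chi:=1+\frac{f_{h-1}\sum_{j\ge h}f_j}{1/p+\sum_{j<h}f_j^2}<0.$$

Let $J$ be the upper shift matrix, $c$ the first unit vector, and $\hat A_1=\gamma(I+\frac\rho2J)$. For $b\in\mathbb R^n$,
$$c^\top\hat A_1^jb=\gamma^j\sum_{k<n}\binom jk(\rho/2)^kb_{k+1}.$$
Since $\gamma^{-j}f_j$ is a polynomial in $j$ of degree $n-1$, we can choose $b$ with $c^\top\hat A_1^jb=f_j$ for all $j$.

Take $\hat B_1=\tau b$ and the initial gain $c^\top/\tau$. This gain stabilizes the plant and has kernel $\hat P_0=p(I+\tau^{-2}cc^\top)$. For small $\tau>0$ we have $\varepsilon_1\le\rho$.

In the coordinates $\tilde x=x/\tau$, the model is $(\hat A_1,b)$. The stage cost is $\tau^2|\tilde x|^2+u^2$ and the terminal cost is $p\tau^2|\tilde x|^2+p(c^\top\tilde x)^2$. The $h$-step minimizer is continuous at $\tau=0$, where a least-squares calculation gives
$$\lim_{\tau\to0}\tau\hat K_1=-\frac{f_{h-1}\,c^\top\hat A_1^h}{1/p+\sum_{j<h}f_j^2}.$$
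By the matrix determinant lemma,
$$\det(I-\hat A_1-\hat B_1\hat K_1)\to(1-\gamma)^n\chi<0.$$
For small $\tau$, the closed-loop characteristic polynomial is therefore negative at $1$ and has a root in $(1,\infty)$. ∎

**Remark 2.** The instability is strict, so for each $\rho$ it persists for all plants close enough to this one. These include controllable $(p+1)$-conditioned plants. The estimate itself is also $(p+1)$-conditioned for small $\rho$. Hence the order $np$ is optimal in Theorem 2, in item 1 of Theorem 4, and in Corollary 2. The same plant has $\rho^*\le1-\gamma\le1/p$, so the margin in Corollary 2 has the optimal order too.

### D. Robustness of Inexact PI without Lookahead

For $h=1$ the margin must in general depend on the initial gain. The next theorem quantifies this dependence. Its proof is in the Appendix.

**Theorem 6 (Robustness from any stabilizing gain).** *Let $h=1$, and let $\hat P_0$ be the kernel on $\hat\theta_0$ of any gain that stabilizes $\hat\theta_0$. If*
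$$\delta\le\frac1{1200\,p^{5/2}\sqrt{1+r_0}},\tag{9}$$
*then:*

1. *$\hat K_i$ stabilizes both $\hat\theta_i$ and the plant for all $i\ge1$;*
2. *$r_i\le(1-\frac1{4p})^ir_0+500p^{5/2}\delta$ for all $i$;*
3. *if $\varepsilon_i\to0$, then $\hat P_i\to P^*$.*

## V. Example

Let $A=0\in\mathbb R^{2\times2}$, $B=[1\ \ 0]^\top$, $Q=I$ and $R=1$. Then $P^*=I$, and we can take $W=0$ and $p=\omega=1$. With $\hat\theta_0=\theta$, the stabilizing gain $[0\ \ k]$ has kernel $\hat P_0=\operatorname{diag}(1,1+r_0)$, where $r_0=2k^2$. Put $\tau=(1+r_0)^{-1/2}$ and
$$\hat A_1=\begin{bmatrix}0&0\\3\tau&0\end{bmatrix},\qquad\hat B_1=\begin{bmatrix}1\\-\tau\end{bmatrix}.$$
For $h=1$ we obtain $\hat K_1=[1\ \ 0]$. The true and the estimated closed loop both have the eigenvalue $1$, although $\varepsilon_1=\sqrt{10/(1+r_0)}$. The exponent of $1+r_0$ in (9) therefore cannot be improved.

For large $k$ we also have $\|\hat A_1\|<1$. Open-loop stability thus does not make every positive semidefinite kernel stabilizing, contrary to Theorem 5 in the November 2024 version of [1]. Theorem 2 above recovers that conclusion after $20np$ VI steps, and it does not need open-loop stability.

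## VI. Conclusion

For stabilizable and detectable LQR problems, a lookahead of order $np$ is sufficient, and in the worst case necessary, for PI to have an error margin independent of its initialization. For $Q\succ0$, a sufficient depth extends global ISS to every error bound below the distance to unstabilizability. In these global results every gain stabilizes its estimate, whereas stability on the plant is proved for small errors and after a transient. The numerical constants have not been optimized, and we have not determined the smallest adequate depth for an individual plant.

## Appendix: Proof of Theorem 6

We take $\delta>0$. The case of zero error follows by using a positive upper bound and letting it tend to zero.

**Step 1: one improvement.** Let $\vartheta_0,\vartheta_1$ be consecutive estimates, and write $S_j=S_{\vartheta_j}$. Let $K_0$ stabilize $\vartheta_0$, with kernel $P$. Suppose that
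$$X:=P+W\preceq MI,\qquad M\ge1,\qquad t:=p\delta\sqrt M\le1/120.$$
We show that $K=\mathcal K_{\vartheta_1}(P)$ stabilizes $\vartheta_1$ and $\theta$, and that its kernel $P_+$ on $\vartheta_1$ satisfies
$$(1-60t)(P_++W)\preceq\mathcal T_{\vartheta_1}(P)+W.\tag{10}$$

Put $\kappa=2t/M$ and $V=X-\kappa X\Pi^{-1}X$. Then $0\prec(1-2t)X\preceq V\preceq X$. Fix $x$ and $\vartheta\in\{\vartheta_1,\theta\}$, and define
$$z=(x,Kx),\qquad y=\vartheta_1z,\qquad g=\vartheta z-y,\qquad b=\kappa\Pi^{-1}Xx,\qquad a=x-b.$$
We compare $z$ with $z'=z_a+z_b$, where $z_a=(a,K_0a)$ and $z_b=(b,K^*b)$. Let
$$\sigma^2=|z|_{S_1}^2+|z'-z|_{S_1}^2,\qquad\beta=|z_b|_S.$$
Since $z$ and $z'$ have the same state, the first-order condition in (1) gives
$$\sigma^2+2|y|_X^2=|z'|_{S_1}^2+2y^\top X\vartheta_1z'.$$
Write $\vartheta_1z'=\vartheta_0z_a+\Phi b+w$, where $\Phi=A+BK^*$ and $w=(\vartheta_1-\vartheta_0)z'+(\vartheta_0-\theta)z_b$. Put $v=\Phi b+w+g$. Young's inequality gives
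$$2y^\top X\vartheta_0z_a\le|y|_X^2+|a|_X^2-|z_a|_{S_0}^2,$$
$$2y^\top Xv\le\kappa|X\vartheta z|_{\Pi^{-1}}^2+\kappa^{-1}|v|_\Pi^2-2g^\top Xv.$$
Combining the last three displays yields
$$\sigma^2+|\vartheta z|_V^2\le E_0+E_1+E_2,$$
where
$$E_0=|a|_X^2+\kappa^{-1}|v|_\Pi^2,\qquad E_1=|z'|_{S_1}^2-|z_a|_{S_0}^2,\qquad E_2=|g|_X^2-2g^\top Xv.$$

To bound these terms, note that $|z|_S\le1.1\sigma$, $|z'|_S\le1.5\sigma$ and $|b|\le\beta$. Hence
$$|g|\le1.1\delta\sigma,\qquad|w|\le\delta(3\sigma+\beta),\qquad|w+g|^2\le18\delta^2(\sigma^2+\beta^2).$$

For $E_0$, use $|\Phi b|_\Pi^2=|b|_\Pi^2-\beta^2\le p\beta^2$ to obtain $|v|_\Pi^2\le|b|_\Pi^2-\frac12\beta^2+3p^2|w+g|^2$. The choice of $b$ gives $|a|_X^2+\kappa^{-1}|b|_\Pi^2=|x|_V^2+|b|_X^2$. Since $p^2\delta^2/\kappa=t/2$,
$$E_0\le|x|_V^2+M\beta^2-\frac{\beta^2}{2\kappa}+27t(\sigma^2+\beta^2).$$

For $E_1$, expand $z_a=z'-z_b$:
$$E_1\le2\delta|z'|^2+2z'^\top S_0z_b\le4.5t\sigma^2+3.1\sigma\beta\le25t\sigma^2+\frac{\beta^2}{4\kappa}.$$

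For $E_2$, expand $v$:
$$E_2\le|w|_X^2+2M|g||\Phi b|\le12t^2(\sigma^2+\beta^2)+M\beta^2\le t(\sigma^2+\beta^2)+M\beta^2.$$

In the sum, the coefficient of $\beta^2$ is $2M+28t-M/(8t)<0$, and that of $\sigma^2$ is $53t$. Therefore
$$|x|_V^2-|\vartheta z|_V^2\ge(1-60t)|z|_{S_1}^2.$$
This proves both stability claims. Summing along the closed loop of $\vartheta_1$ gives $(1-60t)(P_++W)\preceq X$. Inserting this in the right side of $|x|_{P_++W}^2=|z|_{S_1}^2+|y|_{P_++W}^2$ gives (10).

**Step 2: induction.** Let $s_i$ be the least $s\ge0$ with $\hat P_i-P^*\preceq s\Pi$. Assume $s_i\le\max\{r_0,\frac12\}$, which holds for $i=0$. Take $M=p(1+s_i)$. By (9),
$$\eta:=60t=60p^{3/2}\delta\sqrt{1+s_i}\le\frac1{16p},$$
so Step 1 applies. From (10) and Lemma 2,
$$s_{i+1}\le\Big(1-\frac1{2p}\Big)s_i+4p\delta+2\eta(1+s_i+4p\delta).$$
We have $2\eta s_i\le s_i/(8p)$ and $8\eta p\delta\le\delta/2$. Since $\sqrt{1+s_i}\le1+s_i/2$, we also have $2\eta\le120p^{3/2}\delta+s_i/(20p)$. Thus
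$$s_{i+1}\le\Big(1-\frac1{4p}\Big)s_i+125p^{3/2}\delta.$$
As $500p^{5/2}\delta<\frac12$, the induction continues, which proves item 1. This recursion and item 2 of Lemma 2 prove item 2.

Finally, suppose $\varepsilon_i\to0$. The $r_j$ are bounded, so (9) holds for the algorithm restarted at any sufficiently large $j$. Item 2 then gives $\limsup_i r_i\le500p^{5/2}\omega\sup_{i\ge j}\varepsilon_i$. Letting $j\to\infty$ proves item 3. ∎
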